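# Rao–Blackwellizing the last state of a Metropolis–Hastings run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc and Robert [*Ann. Statist.* **39** (2011) 261–277] reduced the variance of Metropolis–Hastings averages by spending extra proposals to approach an ideal importance sampling estimator, whose weights are intractable. We show that this ideal can be beaten by an exact Rao–Blackwellization that needs no further evaluation of the target. It conditions the *last* state of the chain on the *unordered* set of accepted values. The intractable weights cancel, the bias is that of the last state, and a central limit theorem holds at the usual rate. For geometrically ergodic independent and Gaussian random walk samplers, the asymptotic variance never exceeds that of the ideal estimator and can be as low as a quarter of it. For the same samplers, twice the new estimator minus the ordinary average is unbiased at stationarity, and its asymptotic variance has a bound that does not involve the mixing time. Both estimators can be computed to first order in nearly linear time, without changing their expectations.

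## 1. Introduction

The Metropolis–Hastings algorithm with target density $\pi$ and proposal density $q$ draws a candidate $y\sim q(\cdot|x)$ from its current state $x$, and moves there with probability
$$
\alpha(x,y)=\min\Big\{1,\frac{\pi(y)q(x|y)}{\pi(x)q(y|x)}\Big\}.
$$
From a run $X_0,\dots,X_N$, the expectation $\pi(h)$ is estimated by
$$
\delta=\frac1N\sum_{t=1}^N h(X_t).
$$
Evaluating $\pi$ is normally the expensive step. Rao–Blackwellization aims to extract a better estimator from these evaluations by integrating out part of the randomness of the run; see Robert and Roberts (2021) for a survey.

Casella and Robert (1996) conditioned $\delta$ on the sequence of candidates, in $O(N^2)$ operations. Conditioning one term at a time is cheaper but may increase the variance [Delmas and Jourdain (2009)]. Douc and Robert (2011) worked with the accepted values $z_0=X_0,z_1,\dots,z_M$. The holding time at $z_i$ has mean $1/p(z_i)$, where $p(x)=\int\alpha(x,y)q(y|x)\,dy$, and this suggests the ideal estimator
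$$
\delta^*=\frac{\sum_i h(z_i)/p(z_i)}{\sum_i 1/p(z_i)} .
$$
As $p$ is intractable, they estimated $1/p$ from additional candidates. The resulting asymptotic variance is never below that of $\delta^*$, which retains all the autocorrelation of the accepted values.

Later work has gone further by giving up conditioning. Iliopoulos and Malefaki (2013) plug an estimate of $p$ into $\delta^*$, at quadratic cost, and prove an improvement over $\delta^*$ for independent proposals on finite spaces. Rudolf and Sprungk (2020) and Schuster and Klebanov (2021) give importance weights to the candidates. The variance in the former paper has no correlation term, but it is infinite for small Gaussian steps on a normal target. Kernel weights achieve faster rates under smoothness assumptions [Azaïs, Delyon and Portier (2018)]. These estimators are in general biased, even at stationarity.

The present paper keeps to exact conditioning and studies
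$$
\delta^R=\mathbb E\big[h(X_N)\,\big|\,z_0,\{z_1,\dots,z_M\}\big]. \tag{1}
$$
Although it starts from a single draw, $\delta^R$ converges at rate $N^{-1/2}$, and it does not involve $p$. An eigenvalue $\lambda$ of the chain of accepted values enters the variances of $\delta$ and $\delta^*$ through the factor $(1+\lambda)/(1-\lambda)$. We prove that this factor becomes
$$
\frac1{1-\lambda^2}\quad\text{for }\delta^R,
\qquad\qquad
\frac{1-\lambda}{1+\lambda}\quad\text{for }2\delta^R-\delta .
$$
The contribution of a slow mode is thus divided by four in the first case, and its autocorrelation time is inverted in the second.

Conditioning on an unordered sample comes from survey sampling [Murthy (1957), Basu (1958)], where Thompson (2006) computed such expectations with a Markov chain on reorderings. For independent proposals, the exchangeability of the candidates was exploited by Atchadé and Perron (2005) and Jacob, Robert and Smith (2011). Harchaoui, Liu and Pal (2024) proved a limit theorem for a related ratio of sums over matchings. Here the sums run over Hamiltonian paths, and we analyze them with the path rotations of Pósa (1976), which were used as a simulation move by Mansfield (1982).

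Section 2 derives the estimator and its implementation. Section 3 proves the limit theorems. Section 4 applies them to standard samplers and states their limitations.

## 2. The reordering solution

Densities are taken with respect to a $\sigma$-finite measure $dx$ on a standard Borel space. We restrict the space to $\{\pi>0\}$, since other candidates are rejected. Put
$$
a(x,y)=\alpha(x,y)q(y|x),\qquad
k(x,y)=\frac{a(x,y)}{\pi(y)}=\min\Big\{\frac{q(y|x)}{\pi(y)},\frac{q(x|y)}{\pi(x)}\Big\}.
$$
The function $k$ is symmetric. The number $N$ of iterations is fixed, the number $M$ of acceptances is random, and $z_M=X_N$. We call $z=(z_0,\dots,z_M)$ the *path*. We write $\mathcal R$ for the $\sigma$-field generated by $z_0$ and the unordered collection $\{z_1,\dots,z_M\}$, a value accepted several times being listed several times.

**Lemma 1.** *For any initial distribution, the conditional probability of a path $z$ given $\mathcal R$ is proportional to $w(z)=\prod_{i=1}^M k(z_{i-1},z_i)$. Hence*
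$$
\delta^R=\frac{\sum_\sigma h(z_{\sigma(M)})\prod_{i=1}^M k(z_{\sigma(i-1)},z_{\sigma(i)})}
{\sum_\sigma\prod_{i=1}^M k(z_{\sigma(i-1)},z_{\sigma(i)})}, \tag{2}
$$
*where $\sigma$ ranges over the permutations of $\{0,\dots,M\}$ that fix $0$.*

*Proof.* Let $r_i$ be the number of rejections at $z_i$ before the run ends. Summing over these numbers shows that, given $z_0$, the density of $(M,z_1,\dots,z_M)$ is
$$
\prod_{i=1}^M a(z_{i-1},z_i)\sum_{r_0+\dots+r_M=N-M}\ \prod_{i=0}^M\{1-p(z_i)\}^{r_i}.
$$
The first product equals $w(z)\prod_{i\ge1}\pi(z_i)$. Both $\prod_{i\ge1}\pi(z_i)$ and the sum over the $r_i$ are symmetric in $z_1,\dots,z_M$, so they cancel under conditioning on $\mathcal R$. ∎

Thus $\delta^R$ is a convex combination of the $h(z_i)$. Its weights use only values of the unnormalized target that the run has already computed. Its expectation is $\mathbb E h(X_N)$, so under geometric ergodicity the bias for bounded $h$ is exponentially small in $N$, without any burn-in.

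The $M!$ terms in (2) need not be enumerated. For $0\le i<M$, define the *rotation*
$$
\rho_i z=(z_0,\dots,z_i,z_M,z_{M-1},\dots,z_{i+1}).
$$
This involution replaces the edge $\{z_i,z_{i+1}\}$ by $\{z_i,z_M\}$ and makes $z_{i+1}$ the endpoint. Fix $\theta>0$. Let $(Z(t))_{t\ge0}$ be the Markov process that starts from the observed path and jumps from $z$ to $\rho_i z$ at rate
$$
c_i(z)=\frac1N\,k(z_M,z_i)\,\mathbb I\{\pi(z_i)\ge\theta/N\}.
$$
The computable version of $\delta^R$ is
$$
\delta^R_T=\frac1T\int_0^T h(Z_M(t))\,dt .
$$
Using an unnormalized target in $c_i$ only multiplies $\theta$ and $T$ by constants.

**Proposition 1.** (i) *Given $\mathcal R$, the process $Z$ is stationary and reversible. In particular, every $Z(t)$ has the law of the original path, and $\mathbb E[\delta^R_T|\mathcal R]=\delta^R$.*

(ii) *Suppose that $q\le\bar q$, and let $K(x)=\bar q\min\{1/\pi(x),N/\theta\}$. Then $\delta^R_T$ can be simulated with at most $T\,\mathbb E K(X_N)$ attempted rotations on average. Each attempt takes two evaluations of $q$, none of $\pi$, and $O(\log N)$ amortized operations.*

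*Proof.* By the symmetry of $k$, we have $w(z)k(z_M,z_i)=w(\rho_iz)k(z_{i+1},z_i)$. Since $\rho_i$ leaves $z_i$ in place, this gives the detailed balance relation $w(z)c_i(z)=w(\rho_iz)c_i(\rho_iz)$. By Lemma 1 the process starts from its invariant law, which proves (i).

For (ii), the inequality
$$
k(x,y)\le\bar q/\max\{\pi(x),\pi(y)\} \tag{3}
$$
gives $Nc_i\le K(z_M)$. Make attempts at rate $MK(z_M)/N\le K(z_M)$, choose $i$ uniformly, and rotate with probability $Nc_i/K(z_M)$. The expected number of attempts is bounded using (i). A splay tree with reversal flags supports both access and rotation in $O(\log N)$ amortized operations [Fredman et al. (1995)]. ∎

At stationarity, $\mathbb E K(X_N)=\bar q\int\min\{1,N\pi(x)/\theta\}\,dx$. This is bounded when the dominating measure is finite. It is $O(\log^dN)$ when $\pi$ is a density on $\mathbb R^d$ with an exponential moment, as one sees by splitting the integral at a radius of order $\log N$. We show below that $T=N\log N$ suffices, so the total cost is nearly linear in both cases.

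We shall not need the mixing time of $Z$, or even its irreducibility. The following form of the variance bound of Kipnis and Varadhan (1986) is enough.

**Lemma 2.** *Let $J_i(z)$ satisfy $J_i(\rho_iz)=-J_i(z)$, and put $W=\sum_{i<M}c_iJ_i$. Then*
$$
\mathbb E\Big(\frac1T\int_0^TW(Z(t))\,dt\Big)^2\le\frac1T\,\mathbb E\sum_{i<M}c_iJ_i^2 .
$$

*Proof.* Work conditionally on $\mathcal R$. Then $Z$ is a finite reversible chain with Dirichlet form $\mathcal E(\Psi)=\frac12\mathbb E\sum c_i(\Psi\circ\rho_i-\Psi)^2$. Detailed balance and the Cauchy–Schwarz inequality give
$$
|\mathbb E[W\Psi]|=\Big|\tfrac12\mathbb E\sum c_iJ_i(\Psi-\Psi\circ\rho_i)\Big|
\le\Big(\tfrac12\mathbb E\sum c_iJ_i^2\Big)^{1/2}\mathcal E(\Psi)^{1/2}.
$$
Hence $W=\sum_jW_j\varphi_j$, where the $\varphi_j$ are orthonormal eigenfunctions of the generator with eigenvalues $-\omega_j<0$. Taking $\Psi=\sum W_j\varphi_j/\omega_j$ yields $\sum W_j^2/\omega_j\le\frac12\mathbb E\sum c_iJ_i^2$. The mean square of the time average is
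$$
\sum_jW_j^2\,\frac2{T^2}\int_0^T(T-t)e^{-\omega_jt}\,dt\le\frac2T\sum_j\frac{W_j^2}{\omega_j}.
$$
Averaging over $\mathcal R$ concludes the proof. ∎

## 3. Convergence properties

Let $P$ be the Metropolis–Hastings kernel and let $Av(x)=\int a(x,y)v(y)\,dy$. The operator $A$ is self-adjoint on $L^2(\pi)$ and is a contraction of every $L^r(\pi)$. The accepted values form a Markov chain with kernel $\tilde Q=p^{-1}A$, which is reversible with respect to $\tilde\pi=p\pi/\pi(p)$ [Douc and Robert (2011), Lemma 1]. We assume the following.

* **(A1)** $q\le\bar q<\infty$, and $\int\pi(x)^s\,dx<\infty$ for some $s\in(0,1/2)$.
* **(A2)** $p\ge p_0>0$ almost everywhere, and $\tilde Q$ has norm less than one on the centered functions of $L^2(\tilde\pi)$.
* **(A3)** $h$ has finite moments of all orders under $\pi$.

No smoothness is required. Put $\bar h=h-\pi(h)$ and
$$
g=\bar h/p,\qquad u=(I-\tilde Q^2)^{-1}g,\qquad f=(I-\tilde Q)u=(I+\tilde Q)^{-1}g .
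$$
These functions are centered under $\tilde\pi$. They have all moments, because Riesz–Thorin interpolation shows that $\tilde Q^n$ decays geometrically on the centered functions of $L^r(\tilde\pi)$ for $2\le r<\infty$. Define
$$
\sigma_1^2=\pi\big(p\,\{\tilde Q(u^2)-(\tilde Qu)^2\}\big).
$$

**Theorem 1.** *Assume (A1)–(A3) and $X_0\sim\pi$. If $N/T\to\kappa\in[0,\infty)$, then*
$$
\limsup_{N\to\infty}\sqrt N\;\mathbb E\Big|\delta^R_T-\pi(h)-\frac1N\sum_{i=0}^Mf(z_i)\Big|
\le\sigma_1\sqrt{2\kappa/p_0}. \tag{4}
$$
*With $\delta^R$ in place of $\delta^R_T$, the limit is zero.*

Rotations move the endpoint roughly as two steps of $\tilde Q$ would. The proof uses Lemma 2 to turn this into an equation for $h(X_N)$, and then identifies the fluctuation term in that equation. Throughout the proof, $X_0\sim\pi$ and $C$ denotes constants that do not depend on $N$.

We begin with two mixing estimates. Since $P=(1-p)I+p\tilde Q$,
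$$
\langle v,(I-P)v\rangle_\pi=\pi(p)\langle v,(I-\tilde Q)v\rangle_{\tilde\pi},\qquad
\langle v,(I+P)v\rangle_\pi\ge\pi(p)\langle v,(I+\tilde Q)v\rangle_{\tilde\pi}. \tag{5}
$$
Moreover, $p_0\operatorname{Var}_\pi v\le\pi(p)\operatorname{Var}_{\tilde\pi}v\le\operatorname{Var}_\pi v$. By (A2), $P$ therefore has norm $\beta<1$ on the centered functions of $L^2(\pi)$.

Let $I_t$ indicate acceptance in the step from $X_t$ to $X_{t+1}$. Let $m(dy,dy')=\pi(y)a(y,y')\,dy\,dy'$, a symmetric measure, and write $\|\cdot\|$ for the norm of $L^2(m)$. The variables $I_t\chi(X_t,X_{t+1})$ have mean $m(\chi)$, and their covariance at lag $j\ge1$ is at most $\beta^{j-1}\|\chi\|^2$. Hence, for a constant $C_0$,
$$
\operatorname{Var}\sum_{t<n}I_t\chi(X_t,X_{t+1})\le C_0^2\,n\|\chi\|^2 . \tag{6}
$$

The second estimate is that, for some $\beta_1<1$,
$$
\int\|P^n(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx)\le C\beta_1^n . \tag{7}
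$$
Indeed, the chain started at $x$ accepts by time $n/2$ except with probability at most $(1-p_0)^{\lfloor n/2\rfloor}$. The first accepted value is independent of its acceptance time and has $\pi$-density $k(x,\cdot)/p(x)$. By (3), the $L^2(\pi)$ norm of this density is at most $C\pi(x)^{-1/2}$. The remaining steps contract its centered part by $\beta^{n/2}$, and $\int\pi^{1/2}dx<\infty$ by (A1).

We use two kinds of statistics of the path. The first is
$$
\eta(\chi)=N^{-1/2}\Big\{\sum_{i<M}\chi(z_i,z_{i+1})-Nm(\chi)\Big\}
=N^{-1/2}\sum_{t<N}\{I_t\chi(X_t,X_{t+1})-m(\chi)\}.
$$
For the second, call $\Phi(x,y,y')$ *admissible* if $|\Phi|\le V(x)+V(y')$ for some $V\ge0$ with all moments under $\pi$. Put
$$
B(\Phi)=\sum_{i<M}c_i\,\Phi(z_M,z_i,z_{i+1}),\qquad
F_x(y,y')=k(x,y)\Phi(x,y,y'),\qquad \bar\Phi(x)=m(F_x).
$$

**Lemma 3.** *Let $\Phi$ be admissible. Then $\int\|F_x\|\,\pi(dx)<\infty$. For any finite sum $F'_x=\sum_le_l(x)\chi_l$ with bounded $e_l$ and $\chi_l$,*
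$$
\limsup_{N\to\infty}\mathbb E\Big|\sqrt N\{B(\Phi)-\bar\Phi(X_N)\}-\sum_le_l(X_N)\eta(\chi_l)\Big|
\le C_0\int\|F_x-F'_x\|\,\pi(dx).
$$
*In particular, $\mathbb E|B(\Phi)-\bar\Phi(X_N)|\to0$.*

*Proof.* Fix $s'\in(s,1/2)$ and let $\Lambda=\pi^{s'-1}$. By (A1), $\Lambda\in L^r(\pi)$ for $r=(1-s)/(1-s')>1$. By Hölder's inequality, its product with any variable having all moments is integrable. We also have
$$
\pi^{-1/2}\le1+\Lambda,\qquad
\mathbb I\{\pi<\theta/N\}\le CN^{s'-1}\Lambda,\qquad
\pi^{-1}\mathbb I\{\pi\ge\theta/N\}\le CN^{s'}\Lambda. \tag{8}
$$
By (3), $\|F_x\|^2\le2\bar q\,\pi(x)^{-1}\{V^2+A^2(V^2)\}(x)$. The first bound in (8) then gives the integrability of $\|F_x\|$.

Put $F^N_x(y,y')=F_x(y,y')\mathbb I\{\pi(y)\ge\theta/N\}$ and $H_x=F^N_x-F'_x$. The quantity to be bounded is the value at $x=X_N$ of
$$
\eta(H_x)-\sqrt N\,m(F_x-F^N_x). \tag{9}
$$
Consider the measure
$$
\nu(dx,dy,dy')=\pi(dx)k(x,y)m(dy,dy')=\pi(y)a(y,x)a(y,y')\,dx\,dy\,dy',
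$$
whose three marginals are bounded by $\pi$. By (8), the second term of (9) has $L^1$ norm at most $CN^{s'-1/2}\int|\Phi|\Lambda(y)\,d\nu$, which tends to zero.

Let $\ell=\lceil\log^2N\rceil$. In $\eta(H_{X_N})$, consider first the times $t\ge N-\ell$. By (3) and (8),
$$
|H_{X_N}(X_t,X_{t+1})|\le CN^{s'}\Lambda(X_t)\{V(X_N)+V(X_{t+1})\}+C,
$$
while $\mathbb E|m(H_{X_N})|\le\nu(|\Phi|)+C$. These times therefore contribute $O(\ell N^{s'-1/2})=o(1)$ in $L^1$.

Let $G(x)$ be the contribution of the times $t<N-\ell$ to $\eta(H_x)$. Conditionally on the run up to time $N-\ell$, couple $X_N$ maximally with a draw $X^*\sim\pi$. Then $X^*$ is independent of the function $G$, and $\mathbb P(X^*\ne X_N)\le C\beta_1^\ell$ by (7). Since $|H_x(y,y')|\le CN\{1+V(x)+V(y')\}$, both $G(X_N)$ and $G(X^*)$ have $L^2$ norm $O(N^{3/2})$. The Cauchy–Schwarz inequality and (6) give
$$
\mathbb E|G(X_N)|\le\mathbb E|G(X^*)|+CN^{3/2}\beta_1^{\ell/2}
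\le C_0\int\|H_x\|\,\pi(dx)+o(1).
$$
The last integral tends to $\int\|F_x-F'_x\|\,\pi(dx)$ by dominated convergence. The final assertion follows by taking $F'=0$. ∎

For a sequence $W=W_N$ of statistics of the path, define the seminorm
$$
\|W\|_{\rm av}=\limsup_{N\to\infty}\mathbb E\Big|\frac1T\int_0^TW(Z(t))\,dt\Big|,
$$
and write $W\approx W'$ when $\|W-W'\|_{\rm av}=0$. Here $X_N$ is read as the endpoint $z_M$. By Proposition 1, $\|W\|_{\rm av}\le\limsup\mathbb E|W|$. Let $\chi^{\rm s}(y,y')=\{\chi(y,y')+\chi(y',y)\}/2$.

**Lemma 4.** *If $N/T$ is bounded, then $e(X_N)\eta(\chi)\approx\pi(e)\,\eta(\chi^{\rm s})$ for all bounded $e$ and $\chi$.*

*Proof.* By linearity, we may treat symmetric and antisymmetric $\chi$ separately. Let $\hat\eta$ be $\eta(\chi)$ clipped to $[-L,L]$. By (6), $\mathbb E|\eta(\chi)-\hat\eta|\le C/L$, so it is enough to work with $\hat\eta$ for fixed $L$. The set
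$$
\mathcal K=\{e\in L^2(\pi):e(X_N)\hat\eta\approx0\}
$$
is a closed subspace. We must show that it contains all centered functions in the symmetric case, and all functions in the antisymmetric case. Take a bounded $v$, and put $U=v(z_M)\hat\eta$ and $b=A^21$. Note that $b\ge p_0^2$.

*Symmetric case.* A rotation replaces a single edge, so it changes $\hat\eta$ by $O(N^{-1/2})$. For the bounded functions $J_i=U\circ\rho_i-U$,
$$
\sum_ic_iJ_i=\hat\eta\,B\big(v(y')-v(x)\big)+O(N^{-1/2})B(1).
$$
By Lemma 3, $\mathbb EB(1)$ is bounded and the right side equals $\hat\eta\,(A^2v-bv)(X_N)+o(1)$ in $L^1$. By Lemma 2, the left side is $\approx0$. Hence $(b-A^2)v\in\mathcal K$. The operator $b-A^2$ is bounded and self-adjoint, and
$$
\langle v,(b-A^2)v\rangle_\pi=\pi\big(p^2\{\tilde Q(v^2)-(\tilde Qv)^2\}\big)
\ge p_0\,\pi(p)\langle v,(I-\tilde Q^2)v\rangle_{\tilde\pi}.
$$
By (A2) its kernel consists of the constants. It therefore maps the bounded functions onto a dense set of centered functions.

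*Antisymmetric case.* Now $m(\chi)=0$, and $\rho_i$ reverses all edges after the first $i+1$. Thus $|\hat\eta\circ\rho_i+\hat\eta|\le C(i+1)N^{-1/2}$. Fix $n\ge1$ and $\varepsilon>0$, and take
$$
J_i=\frac Nn\,\mathbb I\{i<n,\ \pi(z_i)\ge\varepsilon\}\,(U\circ\rho_i-U).
$$
The indicator is invariant under $\rho_i$, so Lemma 2 applies. By (3), $\sum c_iJ_i^2\le C_\varepsilon N/n$, and hence $\|\sum c_iJ_i\|_{\rm av}\le C_\varepsilon n^{-1/2}$. On the other hand, uniformly as $N\to\infty$,
$$
\sum_ic_iJ_i=-\hat\eta\;\frac1n\sum_{i<n\wedge M}k(X_N,z_i)\mathbb I\{\pi(z_i)\ge\varepsilon\}\{v(z_{i+1})+v(X_N)\}+o(1). \tag{10}
$$
The summands are bounded. With probability tending to one, $n$ acceptances occur by time $N/2$. By (7), the vector $(z_0,\dots,z_n,X_N)$ then converges in total variation to one whose last entry is an independent draw from $\pi$.

The pairs $(z_i,z_{i+1})$ are ergodic with invariant law $m/\pi(p)$. As $N\to\infty$ and then $n\to\infty$, the average in (10) thus approaches $e_\varepsilon(X_N)/\pi(p)$ in $L^1$, where
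$$
e_\varepsilon(x)=\int a(x,y)\,\mathbb I\{\pi(y)\ge\varepsilon\}\{Av(y)+p(y)v(x)\}\,dy .
$$
So $e_\varepsilon\in\mathcal K$, and letting $\varepsilon\to0$ gives $(A^2+b)v\in\mathcal K$. Since $A^2+b\ge p_0^2I$ is invertible on $L^2(\pi)$, it maps the bounded functions onto a dense set. ∎

*Proof of Theorem 1.* Finite sums $\sum_le_l(x)\chi_l$ with bounded factors are dense in $L^1(\pi;L^2(m))$. Lemmas 3 and 4, together with (6), therefore show that every admissible $\Phi$ satisfies
$$
\sqrt N\{B(\Phi)-\bar\Phi(X_N)\}\approx\eta(\chi_\Phi^{\rm s}),\qquad
\chi_\Phi=\int F_x\,\pi(dx). \tag{11}
$$
Choose
$$
\Phi(x,y,y')=\frac{u(y')-u(x)}{p(y)} .
$$
Using $\pi(y)k(x,y)=a(x,y)$ and $\pi(x)k(x,y)=a(y,x)$, we find
$$
\bar\Phi=p\,(\tilde Q^2u-u)=-\bar h,\qquad
\chi_\Phi(y,y')=u(y')-\tilde Qu(y),\qquad
\chi_\Phi^{\rm s}(y,y')=\frac{f(y)+f(y')}2 .
$$
As $m(\chi^{\rm s}_\Phi)=\pi(pf)=0$, the statistic $\eta(\chi_\Phi^{\rm s})$ differs from $N^{-1/2}\sum_{i=0}^Mf(z_i)$ only by $\{f(X_0)+f(X_N)\}/(2\sqrt N)$. Hence (11) becomes
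$$
\sqrt N\Big\{\bar h(X_N)-\frac1N\sum_{i=0}^Mf(z_i)\Big\}\approx-\sqrt N\,B(\Phi). \tag{12}
$$
The sum $\sum_i f(z_i)$ is invariant under rotations. The seminorm of the left side of (12) is therefore exactly the left side of (4).

For the right side, $\Phi$ is antisymmetric in $(x,y')$, so Lemma 2 applies to $J_i=\sqrt N\,\Phi(z_M,z_i,z_{i+1})$. Applying Lemma 3 to $\Phi^2$, we obtain
$$
\|\sqrt NB(\Phi)\|_{\rm av}^2\le\lim\frac NT\,\mathbb EB(\Phi^2)=\kappa\,\nu(\Phi^2)
=2\kappa\,\pi\big(\tilde Q(u^2)-(\tilde Qu)^2\big)\le\frac{2\kappa\sigma_1^2}{p_0}.
$$
This proves (4). For $\delta^R$, take $T=N^2$, condition on $\mathcal R$, and use Jensen's inequality with Proposition 1(i). ∎

The relative error in (4) does not involve the mixing time. Taking $T$ to be a large multiple of $N/p_0$ already brings $\delta^R_T$ within a small fraction of a standard error of $\delta^R$.

To compare the estimators, let $\mu_h$ be $\pi(p)$ times the spectral measure of $g$ for $\tilde Q$ on $L^2(\tilde\pi)$. Its total mass is $\pi(\bar h^2/p)$.

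**Theorem 2.** *Assume (A1)–(A3), and let the law of $X_0$ have a density. For every real $\gamma$,*
$$
\sqrt N\{(1-\gamma)\delta+\gamma\delta^R-\pi(h)\}\xrightarrow{\ \mathcal L\ }\mathcal N(0,\sigma_\gamma^2),
$$
*where*
$$
\sigma_\gamma^2=\int\frac{\{1+(1-\gamma)\lambda\}^2}{1-\lambda^2}\,\mu_h(d\lambda)
+(1-\gamma)^2\,\pi\Big(\frac{1-p}p\,\bar h^2\Big). \tag{13}
$$
*The same holds with $\delta^R_T$ in place of $\delta^R$ whenever $T/N\to\infty$.*

*Proof.* First let $X_0\sim\pi$. Up to the boundary term $u(X_0)-\tilde Qu(X_N)$, the sum $\sum_if(z_i)$ is a martingale with increments $I_t\{u(X_{t+1})-\tilde Qu(X_t)\}$.

The function $v=(I+\tilde Q)u$ solves $(I-P)v=\bar h$. Up to boundary terms, $N\{\delta-\pi(h)\}$ is therefore a martingale with increments
$$
v(X_{t+1})-Pv(X_t)=I_t\{v(X_{t+1})-\tilde Qv(X_t)\}-\{I_t-p(X_t)\}g(X_t).
$$
Put $u_\gamma=\{I+(1-\gamma)\tilde Q\}u$. By Theorem 1, the normalized error equals $N^{-1/2}\sum_{t<N}D_t+o_{\mathbb P}(1)$, where
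$$
D_t=I_t\{u_\gamma(X_{t+1})-\tilde Qu_\gamma(X_t)\}-(1-\gamma)\{I_t-p(X_t)\}g(X_t).
$$
The first term is centered given $(X_t,I_t)$, so the two terms are orthogonal and
$$
\mathbb ED_t^2=\pi(p)\langle u_\gamma,(I-\tilde Q^2)u_\gamma\rangle_{\tilde\pi}
+(1-\gamma)^2\pi\big(p(1-p)g^2\big)=\sigma_\gamma^2 .
$$
The central limit theorem for stationary ergodic martingale differences gives the result.

Another initial density multiplies the law of the experiment by an integrable function of $X_0$. This preserves the $o_{\mathbb P}(1)$ terms. It also preserves the martingale limit, which is mixing in the sense of Rényi. ∎

For $\gamma=0$, formula (13) is the known decomposition of the variance of $\delta$ [Douc and Robert (2011), Doucet et al. (2015)]. Its first term,
$$
\sigma_*^2=\int\frac{1+\lambda}{1-\lambda}\,\mu_h(d\lambda),
$$
is the asymptotic variance per iteration of the ideal estimator $\delta^*$. By Theorem 1 of Douc and Robert, it is a lower bound for all their estimators, even when their extra proposals are not counted.

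**Corollary 1.** *If, in addition, $\tilde Q$ is a nonnegative operator, then*
$$
\sigma_1^2\le\sigma_*^2\le\sigma_0^2,\qquad
\tfrac14\sigma_*^2\le\sigma_1^2\le\tfrac14\sigma_*^2+\tfrac34\pi(\bar h^2/p),
$$
*with $\sigma_1^2<\sigma_*^2$ unless $\tilde Qg=0$. The asymptotic variance of $2\delta^R-\delta$ satisfies*
$$
\sigma_2^2\le\pi\Big(\frac{2-p}p\,\bar h^2\Big)\le\sigma_0^2 . \tag{14}
$$

*Proof.* For $0\le\lambda<1$,
$$
\frac{1-\lambda}{1+\lambda}\le1\le\frac1{1-\lambda^2}\le\frac{1+\lambda}{1-\lambda},\qquad
\frac1{1-\lambda^2}-\frac14\,\frac{1+\lambda}{1-\lambda}=\frac{3+\lambda}{4(1+\lambda)}\in\Big[\frac12,\frac34\Big].
$$
The first three inequalities are strict when $\lambda>0$. Integrate against $\mu_h$ and use (13). ∎

The factor four has an informal explanation. A state in the middle of the run is correlated with both its past and its future, while the last state has only a past. An excess of visits to some region thus shifts the conditional law of the last state half as much as that of a typical state. The combination $2\delta^R-\delta$ cancels the shift.

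Proposition 1 also makes $\delta^R_T-\delta$ an exact control variate. At stationarity it has mean zero for every $N$, every $T$, every integrable $h$ and every sampler, whether or not (A1) and (A2) hold. The coefficient $\gamma$ may therefore be fitted by regression over independent runs.

## 4. Illustrations

We first check the assumptions for two standard families. Suppose that $q$ is symmetric and defines a nonnegative operator on $L^2(dx)$. With $v_t=v\,\mathbb I\{\pi>t\}$,
$$
\langle v,Av\rangle_\pi=\int_0^\infty\!\!\iint v_t(x)\,q(y|x)\,v_t(y)\,dx\,dy\,dt\ge0,
$$
so $\tilde Q$ is nonnegative. This is a known fact; see Doucet et al. (2015). By (5), condition (A2) then holds as soon as $P$ has a spectral gap and $p$ is bounded below.

For an *independent proposal* with bounded importance ratio, take the proposal distribution as the dominating measure. Then $q\equiv1$ and $\pi\le W$ for some $W$. Condition (A1) is automatic. The bound $k\ge1/W$ gives both $p\ge1/W$ and a spectral gap of at least $1/W$.

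For a *Gaussian random walk* on $\mathbb R^d$, assume only geometric ergodicity. Then $\pi$ has an exponential moment [Jarner and Tweedie (2003)], which gives (A1) by Hölder's inequality. Being reversible, $P$ also has a spectral gap [Roberts and Rosenthal (1997)]. Testing this gap on indicators of sets of small measure shows that it bounds $p$ from below almost everywhere.

Theorem 2 and Corollary 1 thus apply to both families, for every $h$ satisfying (A3). With $T=N\log N$ and an initial density bounded by a multiple of $\pi$, the expected post-processing costs are $O(N\log^2N)$ and $O(N\log^{d+2}N)$, respectively.

Our first toy example has target $\mathcal N(0,1)$ and proposal $\mathcal N(\phi x,1-\phi^2)$, with $0<\phi<1$. Every candidate is accepted, so integrating out the acceptance decisions or the holding times gains nothing. The function $h(x)=x$ is an eigenfunction with eigenvalue $\phi$, and (13) gives the following asymptotic variances.

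| $\phi$ | $\delta$ and $\delta^*$ | $\delta^R$ | $2\delta^R-\delta$ |
|---|---|---|---|
| 0.5 | 3 | 1.33 | 0.333 |
| 0.9 | 19 | 5.26 | 0.0526 |
| 0.99 | 199 | 50.3 | 0.00503 |

The next two examples use a Gaussian random walk on $\mathbb R$ with scale $\tau\le1$. Both targets are symmetric with log-concave tails, so the chains are geometrically ergodic [Mengersen and Tweedie (1996)]. Both satisfy $(\log\pi)''\ge-1$. Of two opposite steps $\pm\xi$, one is then accepted with probability at least $e^{-\xi^2/2}$, which gives $p\ge1/(2\sqrt2)$. We also use the following consequence of Jensen's inequality, valid when $\operatorname{Var}_\pi h=1$:
$$
\sigma_0^2\ge\frac2{\langle h,(I-P)h\rangle_\pi}-1 . \tag{15}
$$

Our second example is the first one of Douc and Robert, with target $\mathcal N(0,1)$ and $h(x)=x$, where they observed almost no gain for small $\tau$. Here $\langle h,(I-P)h\rangle_\pi\le\tau^2/2$, so $\sigma_0^2\ge4/\tau^2-1$. As $\tau\to0$, Corollary 1 and (13) give
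$$
\sigma_*^2/\sigma_0^2\to1,\qquad \sigma_1^2/\sigma_0^2\to\tfrac14 .
$$
Moreover, $p\to1$ pointwise and $g\to h$ in $L^2(\pi)$. Since $(1-\lambda)/(1+\lambda)\le1-\lambda$ on $[0,1]$,
$$
\sigma_2^2\le\langle g,(I-P)g\rangle_\pi+\pi\big((1-p)h^2/p\big)\longrightarrow0 .
$$

Our third example has the bimodal target $\frac12\mathcal N(-\Delta,1)+\frac12\mathcal N(\Delta,1)$, with $\tau=1$ and $h(x)=\operatorname{sign}x$. A change of sign requires either $|X_0|\le\Delta/2$ or a step of at least $\Delta/2$ toward the origin. Each event has probability at most $\frac12e^{-\Delta^2/8}$, so $\langle h,(I-P)h\rangle_\pi\le2e^{-\Delta^2/8}$. By (13), (14) and (15), for every $\Delta$,
$$
\sigma_*^2\ge e^{\Delta^2/8}-2\sqrt2,\qquad\qquad \sigma_2^2\le4\sqrt2-1<4.7 .
$$
The improvement over the ideal estimator is therefore exponential in $\Delta^2$.

These comparisons have three limitations.

* They hold for a fixed sampler as $N\to\infty$. The run must be long enough to cross between modes and to make its order ambiguous. For random walks in high dimension we expect this length to grow exponentially with the dimension. In shorter runs $\delta^R$ keeps its exact expectation but may be little better than $h(X_N)$, and we claim no finite-sample dominance over $\delta$.
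* The gain is measured per evaluation of the target. The rotations must be paid for separately.
* If $\tilde Q$ has negative spectrum, (13) remains valid, but it shows that a positive $\gamma$ can increase the variance for some $h$.
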